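# User Capacity in Multi-hop CDMA Networks with Independent Gains: An Analysis of Optimized Spreading Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

*The processing gain $N$ needed to give $K$ users an SINR of at least $\gamma$ is studied for synchronous multi-hop CDMA networks with linear receivers, i.i.d. primary gains $H$ and i.i.d. cross gains $G$. Betz and Poor found the load threshold for random sequences and local power control. Their condition is shown to remain necessary for every design based only on the primary gains, and for random sequences under centralized power control. Sequences adapted to the cross gains behave differently. When each user shares its receiver with a bounded mean number of others, $G$ is not identically zero and $\mathbb E[1/H]<\infty$, the least processing gain over all sequences and powers is shown to have order $K\min\{1,-\log_K\mathbb E[K^{-\gamma G}]\}$. The same formula holds under Rayleigh fading, where the user capacity at fixed $\gamma$ rises from order $N$ to order $N\log N/\log\log N$, with nearly interference-free powers. For networks with distinct receivers, the exact threshold at fixed load is also derived.*

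## 1 Introduction

In a cellular uplink all users are heard at one receiver. In a multi-hop network there are many receivers, and a transmitter that is strong at one may be weak at another. Betz and Poor [1, Theorem 4.1] extended the analysis of Tse and Hanly [2] to this setting. At load $\beta=K/N$, they found that an SINR $\gamma$ is asymptotically achievable with MMSE receivers if and only if

$$\beta e(\gamma)<1,\qquad e(\gamma)=q\frac{\gamma}{1+\gamma}+(1-q)\,\mathbb E\left[\frac{\gamma G}{H+\gamma G}\right],\tag{1}$$

where $q$ is the probability that two users share a receiver. The least received power is then

$$\kappa=\frac{\gamma\sigma^2}{1-\beta e(\gamma)}.\tag{2}$$

Their theorem assumes random sequences, and powers that depend on the channel only through each user's own primary gain.

For a single receiver, Viswanath, Anantharam and Tse [3] showed that optimizing the sequences does not raise the load threshold. Large-system work with several receivers, such as [4, 5], optimizes powers and filters but takes the signal vectors to be random. Without spreading, Ebrahimi and Khandani [6] showed that order $\log K$ selected links of a Rayleigh network can be active together. That result does not serve every user, and it places no bound on overlapping sequences. If interference must be cancelled exactly and each cross link is either present or absent, the problem becomes that of the minrank of a random graph, whose order was found in [7, 8].

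We remove both design restrictions of [1]. After giving the model in Section 2, we show in Section 3 that neither centralized power control nor sequences designed from the primary gains can improve on (1). Section 4 contains the main result. For bounded $qK$ and arbitrary gain laws, it bounds from both sides the processing gain needed when sequences and powers may depend on everything. The bounds match up to a constant factor under mild conditions on the laws. Section 5 gives the exact replacement for (1) at fixed load as $q\to0$, provided that receivers are distinct or that $H$ is never below the essential infimum of $G$. Examples and a conclusion follow in Sections 6 and 7.

The closest work in method is that of Chen and Zhang [9]. They use a log-determinant potential and a union bound over selected coordinates to control Gram matrices whose cross blocks are supported on a random graph of fixed density. Lemmas 4.3 and 4.4 use the same two ingredients, but allow arbitrary i.i.d. nonnegative weights and require no entry to vanish. Short descriptions of inner products at one accuracy are studied in [10], and approximation at many scales is used in [11].

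## 2 System Model

Consider $K$ synchronous transmitting nodes (users) and $L$ other nodes that are listening. User $k$ sends to node $m(k)$ with power $p_k$ and a unit-norm sequence $\mathbf s_k\in\mathbb R^N$. The $m(k)$ are independent and uniform, so $q=1/L$. We also allow $L=\infty$, meaning that all receivers are distinct and $q=0$.

The power gain from user $j$ to node $m$ is

$$g_{mj}=\begin{cases}H_j,&m=m(j),\\ G_{mj},&m\ne m(j).\end{cases}$$

The $H_j$ are copies of $H\in(0,\infty)$ and the $G_{mj}$ are copies of $G\in[0,\infty)$. All these variables and the routes are independent. If $X$ equals $1$ with probability $q$ and $G/H$ otherwise, then $e(\gamma)=\mathbb E[\gamma X/(1+\gamma X)]$.

With noise power $\sigma^2>0$, the MMSE receiver gives user $k$ the SINR

$$\gamma_k=\max_{\mathbf c\neq0}\frac{p_kH_k(\mathbf c^T\mathbf s_k)^2}{\sigma^2|\mathbf c|^2+\sum_{j\ne k}p_jg_{m(k)j}(\mathbf c^T\mathbf s_j)^2}
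=p_kH_k\,\mathbf s_k^T\Big(\sigma^2I+\sum_{j\ne k}p_jg_{m(k)j}\mathbf s_j\mathbf s_j^T\Big)^{-1}\mathbf s_k.\tag{3}$$

This is nonincreasing in the noise and in each interferer's power and gain. A *design* is a choice of sequences and powers. It *achieves* $\gamma>0$ if $\gamma_k\ge\gamma$ for every $k$. Let $N^*$ be the least $N$ at which some design, chosen with knowledge of all gains and routes, achieves $\gamma$.

We will use a conservation law familiar from [2, 3]. Let $A=zI+\sum_jx_j\mathbf s_j\mathbf s_j^T$ with $z,x_j\ge0$, and suppose each $A_j=A-x_j\mathbf s_j\mathbf s_j^T$ is invertible. Expanding $\operatorname{tr}(A^{-1}A)$ and applying the Sherman–Morrison formula gives

$$N=z\operatorname{tr}A^{-1}+\sum_j\frac{x_j\eta_j}{1+x_j\eta_j},\qquad \eta_j=\mathbf s_j^TA_j^{-1}\mathbf s_j.\tag{4}$$

Logarithms are natural unless a base is shown. We write "w.h.p." for "with probability tending to one as $K\to\infty$", and $\asymp$ for equality up to positive constant factors.

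## 3 Sequences Chosen Without the Cross Gains

The following theorem extends the conclusions of [1] to two larger classes of designs.

**Theorem 3.1.**

*(a) Let $N,K,L$ be arbitrary. Suppose the sequences and powers are any functions of $H_1,\dots,H_K$ and of independent randomness. Then the expected fraction of users with $\gamma_k<\gamma$ is at least $e(\gamma)-N/K$.*

*(b) Fix $\gamma$, $\sigma^2$, $L$ and the gain laws, and let $K/N\to\beta\in(0,\infty)$. Let the sequences have i.i.d. uniform $\pm1/\sqrt N$ entries, independent of the network. Allow the powers to depend on all gains, routes and sequences.*

- *If $\beta e(\gamma)>1$, then w.h.p. no power vector achieves $\gamma$.*
- *If $\beta e(\gamma)<1$ and $\varepsilon\in(0,1)$ is fixed, then w.h.p. the powers $(1+\varepsilon)\kappa/H_k$ achieve $\gamma$, and every power vector achieving $\gamma$ has $p_k\ge(1-\varepsilon)\kappa/H_k$ for all $k$.*

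### 3.1 Proof of Theorem 3.1

For part (b) we need the Tse–Hanly limit at all receivers at once. Put $x_{kj}=g_{m(k)j}/H_j$ and

$$B_k=zI+\sum_jx_{kj}\mathbf s_j\mathbf s_j^T,\qquad B_{kj}=B_k-x_{kj}\mathbf s_j\mathbf s_j^T,\qquad \eta_{kj}(z)=\mathbf s_j^TB_{kj}^{-1}\mathbf s_j.$$

For each $k$, the $x_{kj}$ with $j\ne k$ are i.i.d. copies of $X$.

**Lemma 3.2.** *In the setting of (b), fix $z\ge0$. If $z\gamma+\beta e(\gamma)>1$, then w.h.p. all $B_{kj}$ are invertible and $\max_k\eta_{kk}(z)<\gamma$. If $z>0$ and $z\gamma+\beta e(\gamma)<1$, then w.h.p. $\min_k\eta_{kk}(z)>\gamma$.*

*Proof.* First, w.h.p. all $\|B_{kj}^{-1}\|$ are bounded by a constant. This is clear for $z>0$. For $z=0$ we have $\beta\,\mathbb P(X>0)\ge\beta e(\gamma)>1$. By Hoeffding's inequality there are $x_0,\delta>0$ such that w.h.p., for all $k$ and $j$, at least $(1+\delta)N$ indices $i\ne j$ have $x_{ki}\ge x_0$. By [12], a sum of that many independent matrices $\mathbf s_i\mathbf s_i^T$ has least eigenvalue above a positive constant, except with probability exponentially small in $N$. A union bound over $k,j$ proves the claim.

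The Hanson–Wright inequality [13] shows that, for $R$ of bounded norm and independent of $\mathbf s_j$, any fixed deviation of $\mathbf s_j^TR\mathbf s_j$ from $N^{-1}\operatorname{tr}R$ has exponentially small probability. Also $0\le\operatorname{tr}B_{kj}^{-1}-\operatorname{tr}B_k^{-1}\le\|B_{kj}^{-1}\|$. Hence, in probability,

$$\max_{k,j}\big|\eta_{kj}-N^{-1}\operatorname{tr}B_k^{-1}\big|\to0.\tag{5}$$

For fixed $y>0$, Hoeffding's inequality also gives $N^{-1}\sum_jx_{kj}y/(1+x_{kj}y)\to\beta e(y)$ in probability, uniformly in $k$.

In the first case choose $y<\gamma$ with $zy+\beta e(y)>1$. By (5), w.h.p. any $k$ with $\eta_{kk}\ge\gamma$ has $N^{-1}\operatorname{tr}B_k^{-1}\ge y$ and $\eta_{kj}\ge y$ for all $j$. Then (4) gives $1\ge zy+\beta e(y)-o(1)$, a contradiction. In the second case choose $y>\gamma$ with $zy+\beta e(y)<1$ and reverse the inequalities. □

*Proof of (a).* Condition on the primary gains and the design. Let

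$$\zeta_{mj}=\mathbf s_j^T\Big(\sigma^2I+\sum_{i\ne j}p_ig_{mi}\mathbf s_i\mathbf s_i^T\Big)^{-1}\mathbf s_j.$$

The law of $\zeta_{mj}$ does not depend on $m$, and the family $(\zeta_{mj})_m$ is independent of the route and cross gains of user $j$.

Fix a receiver $o$. When $L=\infty$, let $o$ be an added receiver with fresh cross gains and no users. Then $p_jH_j\zeta_{oj}$ has the law of $\gamma_j$ and is independent of $g_{oj}$. With $e_j=\mathbb E[\gamma g_{oj}/(H_j+\gamma g_{oj})]\le1$, it follows that

$$\mathbb E\left[\frac{p_jg_{oj}\zeta_{oj}}{1+p_jg_{oj}\zeta_{oj}}\right]\ge e_j\,\mathbb P(\gamma_j\ge\gamma)\ge e_j-\mathbb P(\gamma_j<\gamma).$$

By (4) the left sides sum to at most $N$. Removing the conditioning replaces each $e_j$ by $e(\gamma)$. □

*Proof of (b).* If $p_jH_j=Q$ for all $j$, then $\gamma_k=\eta_{kk}(\sigma^2/Q)$. When $\beta e(\gamma)<1$, the equation $z\gamma+\beta e(\gamma)=1$ has the solution $z=\sigma^2/\kappa$. Lemma 3.2 therefore shows that $Q=(1+\varepsilon)\kappa$ suffices.

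For arbitrary positive powers, consider, as in [1, 2], a user $k$ with the least received power $Q=p_kH_k$. Monotonicity gives $\gamma_k\le\eta_{kk}(\sigma^2/Q)$, and $\eta_{kk}(z)$ decreases in $z$. Lemma 3.2 with $z=0$ proves infeasibility when $\beta e(\gamma)>1$. With $z=\sigma^2/((1-\varepsilon)\kappa)$ it proves the lower bound on the powers. □

## 4 Optimized Sequences: Extending the Analysis to Unbounded Loads

Now let the design depend on the whole network. Define

$$\Lambda(u)=-\log\mathbb E[e^{-uG}],\qquad b_K(h)=\min\left\{1,\frac{\Lambda(\gamma h^{-1}\log K)}{\log K}\right\}.\tag{6}$$

The second entry of the minimum equals $-\log_K\mathbb E[K^{-\gamma G/h}]$. It depends mainly on the lower tail of $G$, and it takes over the role of $e(\gamma)$ as the share of a dimension that one user consumes. Since $\Lambda$ is nondecreasing and concave with $\Lambda(0)=0$,

$$\Lambda(ru)\le\max\{1,r\}\,\Lambda(u)\qquad(r,u>0).\tag{7}$$

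**Theorem 4.1.** *Assume $qK\le\Delta$ for a constant $\Delta$. In (a) and (b), the gain laws and the numbers $\gamma,h,\varepsilon$ may depend on $K$.*

*(a) Fix $\rho>0$ and suppose $\mathbb P(H\le h)\ge\rho$. Then w.h.p.*

$$N^*\ge\frac{10^{-6}\rho}{1+\Delta}\,K\,b_K(h).$$

*(b) Let $0<\varepsilon\le1$. Then w.h.p. some design achieves $\gamma$ with*

$$N\le\frac{32}{\varepsilon}\Big(K\,\mathbb E[b_K(H)]+K^{4/5}\Big),\qquad p_k=\frac{(1+\varepsilon)\gamma\sigma^2}{H_k}\quad\text{for all }k.$$

*(c) Fix the laws, with $\mathbb P(G>0)>0$, and let $\gamma=\gamma(K)\ge\gamma_0>0$. Suppose that either*

- *$\mathbb E[1/H]<\infty$, or*
- *$\mathbb E[\log^+(1/H)]<\infty$ and $\mathbb P(G\le x)\asymp x^a$ on $(0,1]$ for some $a>0$.*

*Then w.h.p.*

$$N^*\asymp K\min\big\{1,\,-\log_K\mathbb E[K^{-\gamma G}]\big\},\tag{8}$$

*with constants depending only on the laws, $\gamma_0$ and $\Delta$.*

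Part (a) places no limit on the powers. The powers in (b) are within a factor $1+\varepsilon$ of what each user would need if it were alone.

### 4.1 Proof of Theorem 4.1(a)

We begin with three lemmas. Let $\mathcal B_n$ be the set of $n\times n$ matrices with entries $M_{kj}=\langle\mathbf x_k,\mathbf y_j\rangle$, where the vectors have norm at most one and lie in a Euclidean space of any dimension. Write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_F$ for the Frobenius norm.

The first lemma removes the effect of unbounded powers. It is a variational rescaling in the spirit of Forster [14].

**Lemma 4.2.** *If an $n\times n$ real matrix $M$ has unit diagonal and rank at most $N$, then some $M'\in\mathcal B_n$ satisfies $|M'_{kj}|\le|M_{kj}|$ for all $k,j$ and $\|M'\|_F^2\ge n^2/(9N)$.*

*Proof.* Maximize

$$\sum_k\log\alpha_k+\sum_j\log\alpha'_j-\big\|(\alpha_kM_{kj}\alpha'_j)_{k,j}\big\|_*$$

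over $\alpha,\alpha'\in(0,1]^n$. The objective tends to $-\infty$ when a coordinate tends to zero, so a maximizer exists. Let $M'$ be the corresponding scaled matrix and write $\|M'\|_*=\nu n$. The singular value decomposition gives $M'_{kj}=\langle\mathbf x_k,\mathbf y_j\rangle$ with $\sum_k|\mathbf x_k|^2=\sum_j|\mathbf y_j|^2=\nu n$.

For any factorization of a matrix, the nuclear norm is at most half the sum of the squared norms of all the vectors. Multiplying $\alpha_k$ by $r$ therefore changes the objective by at least

$$\log r-\tfrac12(r^2-1)|\mathbf x_k|^2.$$

This must be nonpositive for $0<r\le1/\alpha_k$. Differentiating at $r=1$ shows that $|\mathbf x_k|\le1$, with equality if $\alpha_k<1$. The same holds for the columns, so $M'\in\mathcal B_n$.

It follows that at most $\nu n$ of the $\alpha_k$, and at most $\nu n$ of the $\alpha'_j$, are less than one. Hence $(1-2\nu)n\le\operatorname{tr}M'\le\nu n$, and so $\nu\ge1/3$. Since $M'$ has rank at most $N$, we have $\|M'\|_F^2\ge\|M'\|_*^2/N\ge n^2/(9N)$. □

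The second lemma describes a matrix of $\mathcal B_n$ at all accuracies, within one total budget.

**Lemma 4.3.** *There is an alphabet of $4n^2+1$ letters, and a fixed assignment of a set $E_w$ of off-diagonal positions to each word $w$, with the following property. For every $M\in\mathcal B_n$ there are nonempty words $w_1,w_2,\dots$ whose lengths satisfy*

$$\sum_{i\ge1}4^{-i}|w_i|\le385\,n,\tag{9}$$

*and for which, whenever $k\ne j$,*

$$\tfrac19M_{kj}^2\le\sum_{i\ge1}4^{-i}\,\mathbf 1\{(k,j)\in E_{w_i}\}\le\tfrac{16}3M_{kj}^2.\tag{10}$$

*Proof.* Let $Z$ be the $2n\times2n$ identity plus the Gram matrix of $\mathbf x_1,\dots,\mathbf x_n,\mathbf y_1,\dots,\mathbf y_n$. Thus $Z_{k,n+j}=M_{kj}$. For positive definite $\Theta$ put

$$\Phi(\Theta)=\operatorname{tr}(\Theta Z)-\log\det\Theta.$$

Since $Z\succeq I$, we have $\Phi(\Theta)\ge\operatorname{tr}\Theta-\log\det\Theta\ge2n$. Also $\Phi(I)\le4n$.

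Start at $\Theta=I$ and update it in stages $i=1,2,\dots$. In stage $i$ put $\delta=2^{-i}$ and $\lambda=\delta/72$. For a vector $\mathbf v=\mathbf e_k\pm\mathbf e_{n+j}$, write

$$\xi=\mathbf v^TZ\mathbf v\le6,\qquad\hat\xi=\mathbf v^T\Theta^{-1}\mathbf v.$$

While some such $\mathbf v$ has $|\hat\xi-\xi|>\delta$, make the corresponding update below.

- If $\hat\xi>\xi+\delta$, add $\lambda\mathbf v\mathbf v^T$ to $\Theta$. The change in $\Phi$ is
$$\lambda\xi-\log(1+\lambda\hat\xi)\le\lambda\xi-\log(1+\lambda(\xi+\delta))\le-\lambda\delta+\tfrac12\lambda^2(\xi+\delta)^2.$$
- If $\hat\xi<\xi-\delta$, subtract $\lambda\mathbf v\mathbf v^T$. Since $\lambda\hat\xi<1/2$, the matrix stays positive definite. The change in $\Phi$ is
$$-\lambda\xi-\log(1-\lambda\hat\xi)\le-\lambda\delta+\lambda^2\hat\xi^2.$$

In both cases the change is at most $-\lambda\delta+36\lambda^2=-\delta^2/144$. Stage $i$ therefore ends after a finite number $n_i$ of updates. The total decrease of $\Phi$ is at most $2n$, so

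$$\sum_i4^{-i}n_i\le288\,n.$$

Record each update by one letter giving $k$, $j$, the sign in $\mathbf v$ and the sign of the update. Record the end of a stage by the remaining letter. Let $w_i$ be the record through the end of stage $i$. Then

$$\sum_i4^{-i}|w_i|=\tfrac43\sum_i4^{-i}(n_i+1)\le385\,n.$$

The word $w_i$ determines $i$ and the current $\Theta$ without reference to $M$. We may therefore define

$$E_{w_i}=\{(k,j):k\ne j,\ |(\Theta^{-1})_{k,n+j}|\ge2^{-i}\},$$

and set $E_w=\emptyset$ for words that arise from no $M$.

At the end of stage $i$, the inequalities $|\hat\xi-\xi|\le2^{-i}$ for the two signs in $\mathbf v$ give, by polarization, $|(\Theta^{-1})_{k,n+j}-M_{kj}|\le2^{-i-1}$. Consequently $(k,j)\in E_{w_i}$ implies $2^{-i}\le2|M_{kj}|$. Summing the geometric series gives the upper bound in (10).

Conversely, $2^{-i}\le\frac23|M_{kj}|$ implies $(k,j)\in E_{w_i}$. When $0<|M_{kj}|\le1$, some $i\ge1$ has $\frac13|M_{kj}|<2^{-i}\le\frac23|M_{kj}|$. That term gives the lower bound. □

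**Lemma 4.4.** *Let $W_{kj}$, $k\ne j$, be i.i.d. copies of $G$, and fix $u>0$. With probability at least $1-1/n$, every $M\in\mathcal B_n$ satisfies*

$$\Lambda(u)\sum_{k\ne j}M_{kj}^2\le48\,u\sum_{k\ne j}W_{kj}M_{kj}^2+3465\,n\log(10n^3).$$

*Proof.* For a fixed word $w$, apply Markov's inequality to $\exp(-u\sum_{E_w}W_{kj})$, whose mean is $e^{-\Lambda(u)|E_w|}$. It shows that

$$\Lambda(u)|E_w|\le u\sum_{(k,j)\in E_w}W_{kj}+|w|\log(10n^3)\tag{11}$$

fails with probability at most $(10n^3)^{-|w|}$. There are at most $(5n^2)^\ell$ words of length $\ell$. So (11) holds for all nonempty words, except with probability at most $\sum_{\ell\ge1}(2n)^{-\ell}\le1/n$.

On that event take any $M\in\mathcal B_n$. Multiply (11) for $w_i$ by $4^{-i}$, sum over $i$, and apply (9) and (10). □

*Proof of (a).* At each receiver that has a user with $H_k\le h$, select the first such user. Call the selected set $U$ and put $n=|U|$. For finite $L$,

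$$\mathbb E[n]\ge L(1-e^{-\rho K/L})\ge\frac{\rho K}{1+\Delta},$$

and for $L=\infty$ we have $\mathbb E[n]\ge\rho K$. Changing one pair $(m(k),H_k)$ changes $n$ by at most one. By the bounded differences inequality, w.h.p. $n\ge\rho K/(2+2\Delta)$.

Condition on the routes and primary gains. The variables $W_{kj}=G_{m(k)j}$, for distinct $k,j\in U$, are i.i.d. copies of $G$. Work on the event of Lemma 4.4 with $u=\gamma h^{-1}\log K$.

Take any design achieving $\gamma$ in dimension $N$, and let $\mathbf c_k$ attain the maximum in (3). For $k,j\in U$ put

$$M_{kj}=\frac{\sqrt{p_j}\,\mathbf c_k^T\mathbf s_j}{\sqrt{p_k}\,\mathbf c_k^T\mathbf s_k}.$$

The denominators are nonzero because $\gamma_k>0$. This matrix has unit diagonal and rank at most $N$. By (3), $\sum_{j\ne k}W_{kj}M_{kj}^2\le h/\gamma$ for each $k$.

The matrix $M'$ of Lemma 4.2 inherits this bound, and its off-diagonal squared entries sum to at least $n^2/(9N)-n$. Since $\Lambda(u)\ge b_K(h)\log K$, Lemma 4.4 gives, for $K\ge10$,

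$$b_K(h)\left(\frac{n^2}{9N}-n\right)\log K\le48\,n\log K+3465\,n\log(10n^3)\le14000\,n\log K.$$

As $b_K(h)\le1$, we obtain $N\ge n\,b_K(h)/(9\cdot14001)$. The lower bound on $n$ completes the proof. □

### 4.2 Proof of Theorem 4.1(b) and (c)

The construction adapts the greedy colouring of Grimmett and McDiarmid [15]. Random graph colouring is also applied to interference in [16]. Our acceptance rule is randomized, so that the accepted gains have an explicit product law.

*Proof of (b).* Use the stated powers. We partition the users into groups, each with distinct receivers, and give each group one vector of an orthonormal basis. Put

$$Y_{kj}=\frac{2\gamma\,G_{m(k)j}}{\varepsilon H_j}.$$

Taking $\mathbf c=\mathbf s_k$ in (3) gives

$$\gamma_k\ge\frac{(1+\varepsilon)\gamma}{1+\frac12\varepsilon(1+\varepsilon)\sum_jY_{kj}},\tag{12}$$

where the sum is over the other members of the group of $k$. Thus $\sum_jY_{kj}\le1$ suffices.

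*Classes.* The probability that some receiver has at least $D=\lceil\log K\rceil$ users is at most $\binom KDq^{D-1}\le K\Delta^{D-1}/D!$, which tends to zero. Condition on routes for which this does not happen, and on the primary gains. Define

$$r_j=\max\{2b_K(H_j)/\varepsilon,\ K^{-1/4}\},$$

and let $t_j$ be the largest power of two not exceeding $\max\{1,1/(8r_j)\}$. Then $1/t_j\le16r_j$ and $t_j\le K^{1/4}$. If $t_j\ge2$, then $b_K(H_j)<1$, and (6) and (7) give

$$\mathbb E[K^{-Y_{kj}}]\ge K^{-2b_K(H_j)/\varepsilon}\ge K^{-1/(8t_j)}.\tag{13}$$

Number the users of each receiver, and classify the users by this number and by $t_j$. There are $O(\log^2K)$ classes. Within a class the receivers are distinct, so the $Y_{kj}$ are independent. Users with $t_j=1$ form singleton groups.

*Groups.* In a class with $t_j=t\ge2$, repeat the following while at least $K^{3/4}$ users remain. Start a group $S$ with the first remaining user and scan the others in order. Accept candidate $k$ into $S$ with probability

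$$K^{-\sum_{j\in S}(Y_{kj}+Y_{jk})}.$$

Stop when $|S|=t$ or the candidates run out, and remove $S$ from the class. Users left at the end become singletons.

Each test examines only variables linking the candidate to members of $S$, and those members are removed before the next scan. Hence no variable is examined twice. By (13), each test succeeds with conditional probability at least $K^{-1/4}$ given the earlier tests. A scan has at least $K^{3/4}-1$ candidates and needs fewer than $K^{1/4}$ successes. By Chernoff's bound it fails with probability at most $e^{-c\sqrt K}$, for an absolute constant $c>0$. There are at most $K$ scans, so w.h.p. all of them fill their groups.

*Interference.* Fix a possible record of all acceptances and rejections. Given the $Y$'s, its probability is a product of one factor per test, and different factors involve disjoint sets of variables. Each $Y_{kj}$ within a group appears exactly once, as $K^{-Y_{kj}}$. Conditional on the record, these variables are therefore independent, with densities $K^{-y}/\mathbb E[K^{-Y_{kj}}]$ relative to their original laws. For each member $k$ of a group, (13) gives

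$$\mathbb P\Big(\sum_jY_{kj}>1\,\Big|\,\text{record}\Big)\le\frac{K^{-1}}{\prod_j\mathbb E[K^{-Y_{kj}}]}\le K^{-7/8}.$$

So w.h.p. at most $K^{3/4}$ users have $\sum_jY_{kj}>1$. Move each of them to a singleton group. This only reduces the interference seen by the others, and all users now achieve $\gamma$.

The number of groups is at most

$$\sum_j\frac1{t_j}+O(K^{3/4}\log^2K)\le\frac{32}\varepsilon\sum_jb_K(H_j)+O(K^{3/4}\log^2K).$$

By Hoeffding's inequality, w.h.p. $\sum_jb_K(H_j)\le K\,\mathbb E[b_K(H)]+K^{3/4}$. This proves (b). □

*Proof of (c).* Fix $h\ge1$ with $\mathbb P(H\le h)\ge1/2$. By (7), $b_K(h)\ge b_K(1)/h$, so (a) gives the lower bound in (8).

For large $K$ we have $b_K(1)\ge\Lambda(\gamma_0)/\log K$, with $\Lambda(\gamma_0)>0$. The term $K^{4/5}$ in (b) is therefore negligible, and it remains to show that $\mathbb E[b_K(H)]=O(b_K(1))$. Under the first hypothesis this follows from $b_K(H)\le\max\{1,1/H\}\,b_K(1)$. Under the second,

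$$\mathbb E[e^{-uG}]=\int_0^\infty e^{-y}\,\mathbb P(G\le y/u)\,dy\asymp(1+u)^{-a}.\tag{14}$$

Thus $\Lambda(u)=a\log(1+u)+O(1)$, which gives

$$b_K(H)\le b_K(1)+\frac{a\log^+(1/H)+O(1)}{\log K}.$$

Taking expectations completes the proof. □

## 5 The Exact Threshold at Fixed Load

At fixed load no constant factor is lost. Let $g_0$ be the essential infimum of $G$.

**Theorem 5.1.** *Fix $\gamma$ and the gain laws, and let $q\to0$ and $K/N\to\beta\in(0,\infty)$. Assume either $q=0$ or $H\ge g_0$ almost surely. Then w.h.p. some design achieves $\gamma$ if*

$$\beta\,\mathbb E\left[\frac{\gamma g_0}{H+\gamma g_0}\right]<1,\tag{15}$$

*and w.h.p. none does if the left side exceeds one. If $g_0=0$, then for every $\beta$ and every fixed $\varepsilon\in(0,1]$, the design may use the powers $(1+\varepsilon)\gamma\sigma^2/H_k$.*

Thus optimizing the sequences replaces $G$ by its essential infimum in the $q=0$ form of (1). This strictly raises the load threshold unless $G$ is constant.

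### 5.1 Proof of Theorem 5.1

We use the single-cell theorem of [3]. It states that users with SINR targets $y_j$ at one receiver can be served in dimension $n$, by suitable sequences and powers, if and only if $\sum_jy_j/(1+y_j)<n$.

*Proof.* For necessity we may assume $g_0>0$. Every interfering gain is at least $g_0$. Apply (4) with $z=\sigma^2$ and $x_j=g_0p_j$. By monotonicity, a design achieving $\gamma$ has $\gamma\le p_kH_k\eta_k$, that is, $x_k\eta_k\ge\gamma g_0/H_k$. Hence

$$N\ge\sum_k\frac{\gamma g_0}{H_k+\gamma g_0},$$

and the law of large numbers applies.

For sufficiency fix $\theta>g_0$ and an integer $d\ge2$, and put $\pi=\mathbb P(G\le\theta)>0$. Split the users into batches of a fixed size $B$, leaving fewer than $B$ over. A batch has distinct receivers with probability at least $1-B^2q\to1$. In such a batch, join two users when both of their cross gains are at most $\theta$. The edges are independent and each has probability $\pi^2$.

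For large $B$, repeated use of Turán's theorem shows that the complete graph on $\lceil B/d\rceil$ vertices contains at least $c_dB^2$ edge-disjoint $d$-cliques, where $c_d>0$. So the probability that some set of that many users in the batch contains no $d$-clique is at most

$$2^B\big(1-\pi^{d(d-1)}\big)^{c_dB^2}.$$

Choose $B$ so that this is at most $1/d$. Remove $d$-cliques greedily from each batch with distinct receivers. The number $R$ of users not placed in a clique satisfies $\mathbb E[R]\le(2/d+o(1))K$. Give each of these users a private dimension.

Give the cliques mutually orthogonal subspaces. If all cross gains in a clique are raised to $\theta$, the SINR of user $k$ becomes $H_k/\theta$ times its SINR in a single cell with received powers $\theta p_j$. Apply [3] with targets $\gamma\theta/H_k$. It shows that the clique needs at most $1+\sum_k\gamma\theta/(H_k+\gamma\theta)$ dimensions, the sum being over its members. Therefore

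$$N^*\le\sum_{k=1}^K\frac{\gamma\theta}{H_k+\gamma\theta}+\frac Kd+R.$$

Markov's inequality gives $\mathbb P(R>K/\sqrt d)\le2/\sqrt d+o(1)$. Letting $K\to\infty$, and then $d\to\infty$ and $\theta\downarrow g_0$, proves sufficiency.

Finally suppose $g_0=0$. Fix $h_0>0$ and take $\theta=\varepsilon h_0/(2\gamma d)$. Give private dimensions also to the users with $H_k<h_0$, and let the remaining members of each clique share one dimension. By (12) the stated powers suffice. At most $K/d+R+\#\{k:H_k<h_0\}$ dimensions are used. Letting $K\to\infty$, and then $d\to\infty$ and $h_0\downarrow0$, proves the last claim. □

## 6 Results for Standard Fading Laws

Table 1 evaluates the theorems for fixed $\gamma$ and distinct receivers. In every row, random sequences support only the constant load $1/e(\gamma)$.

| Gain laws | Optimal load $K/N^*$ |
|---|---|
| $g_0>0$, any $H$ | $\to1/\mathbb E[\gamma g_0/(H+\gamma g_0)]$ |
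| $G$ and $H$ lognormal | $\asymp\log K/(\log\log K)^2$ |
| Rayleigh, Rician or Nakagami fading on all links | $\asymp\log K/\log\log K$ |
| $0<\mathbb P(G=0)<1$ and $\mathbb E[1/H]<\infty$ | $\asymp\log K$ |

**Table 1. Users per dimension with optimized sequences and powers.**

The first row is Theorem 5.1, and the others follow from (8). For the second, the bounds

$$e^{-1}\,\mathbb P(G\le1/u)\le\mathbb E[e^{-uG}]\le\mathbb P(G\le u^{-1/2})+e^{-\sqrt u}$$

give $\Lambda(u)\asymp\log^2u$ for large $u$. The third uses (14). In the fourth, $\Lambda(u)\to-\log\mathbb P(G=0)$.

For example, take identically distributed Rayleigh fading on all links, with $q=0$ and $\gamma=1$. By symmetry $e(1)=1/2$, so (1) limits the network to about $2N$ users. Optimized sequences support order $N\log N/\log\log N$ users, and no design with linear receivers supports a larger order. Taking $\gamma=K^x$ in (8) also shows that, at every sufficiently large fixed load $\beta$, the best common SINR lies w.h.p. between $K^{c/\beta}$ and $K^{C/\beta}$. Here $c,C>0$ do not depend on $\beta$.

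The results also bear on energy efficiency. The utility in [1] is proportional to $f(\gamma_k)/p_k$, where $f$ is increasing and $f(y)/y$ is largest at some $\gamma^*$. Since $\gamma_k\le p_kH_k/\sigma^2$, every design has

$$\frac{f(\gamma_k)}{p_k}\le\frac{H_kf(\gamma^*)}{\gamma^*\sigma^2}.$$

When $g_0=0$ and $q\to0$, Theorem 5.1 with $\gamma=\gamma^*$ gives all users at least $1/(1+\varepsilon)$ of this bound simultaneously, w.h.p., at any fixed load.

## 7 Conclusion

In the independent-gain model, the Betz–Poor threshold cannot be improved by centralized power control with random sequences, or by any design based only on the primary gains. When receivers are distinct and the sequences may depend on the cross gains, the threshold becomes (15), which places no limit on a fixed load if cross gains can be arbitrarily small. Under the hypotheses of Theorem 4.1(c), the Laplace transform of the cross gain determines the order of the user capacity, and that order is attained with nearly interference-free powers. We have not determined the leading constant in (8), or the threshold for optimized sequences at fixed $0<q<1$.

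## References

[1] S. Betz and H. V. Poor. Energy efficiency in multi-hop CDMA networks: A game theoretic analysis. arXiv:cs/0605098, 2006.

[2] D. N. C. Tse and S. V. Hanly. Linear multiuser receivers: Effective interference, effective bandwidth and user capacity. *IEEE Trans. Inf. Theory*, 45(2), 1999.

[3] P. Viswanath, V. Anantharam and D. N. C. Tse. Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers. *IEEE Trans. Inf. Theory*, 45(6), 1999.

[4] R. Zakhour and S. V. Hanly. Min-max fair coordinated beamforming in cellular systems via large systems analysis. arXiv:1202.0589, 2012.

[5] L. Sanguinetti, R. Couillet and M. Debbah. Large system analysis of base station cooperation for power minimization. arXiv:1509.00731, 2015.

[6] M. Ebrahimi and A. K. Khandani. Rate-constrained wireless networks with fading channels: Interference-limited and noise-limited regimes. arXiv:0710.5194, 2007.

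[7] A. Golovnev, O. Regev and O. Weinstein. The minrank of random graphs. *Proc. APPROX/RANDOM*, 2017.

[8] N. Alon, I. Balla, L. Gishboliner, A. Mond and F. Mousset. The minrank of random graphs over arbitrary fields. arXiv:1809.01873, 2018.

[9] Z. Chen and X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000, 2026.

[10] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. arXiv:1610.00239, 2016.

[11] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Proc. SODA*, 2016.

[12] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

[13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[14] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

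[15] G. R. Grimmett and C. J. H. McDiarmid. On colouring random graphs. *Math. Proc. Cambridge Philos. Soc.*, 77, 1975.

[16] S. Krishnasamy, U. Niesen and P. Gupta. On the scaling of interference alignment under delay and power constraints. arXiv:1504.03246, 2015.
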